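\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bt}{\beta}
\newcommand{\ap}{\alpha}
\newcommand{\sig}{\sigma}
\newcommand{\ep}{\epsilon}
\newcommand{\cn}{\mathcal N}
\newcommand{\cg}{\mathcal G}
\newcommand{\ch}{\mathcal H}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Ent}{\operatorname{Ent}}
\begin{document}

\title{Gap Formation Probability of $\bt-$Ensembles\\ with an Arbitrary Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a precise form of the screening law of Chen and Eriksen. For every
$\bt>0$, every particle number and every weight on the line, the logarithmic
cost of an event is at least $\bt/2$ times the Coulomb energy of the mean charge
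it displaces, once two particles are discounted from each interval. The cost of a
large gap is therefore asymptotically at least $\bt/2$ times the Green energy of
the limiting mean density in the gap. This is the exact leading term if the
rescaled mean density converges in $L^p_{\rm loc}$, $p>1$, to a limit that is
positive outside the gap, and no charge escapes to infinity inside the gap. For the
weight $\exp(-x^\ap/\ap)$ we find the leading term for all $\ap,\bt>0$ and all
hard edge gaps that exclude many particles, but a vanishing fraction of them.
\end{abstract}

\section*{I\quad Introduction}

The study of large gaps in random spectra goes back to Dyson \cite{Dyson}, who
treated the eigenvalues as a charged fluid. We consider the general ensemble
\begin{equation}\label{gas}
\PP(dx)=\frac1{Z_N}\,\Delta(x)^\bt\prod_{j=1}^N\mu(dx_j),\qquad
\Delta(x)=\prod_{i<j}|x_i-x_j| ,
\end{equation}
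where $\bt>0$ and the weight $\mu$ is any locally finite measure on $\RR$ with
$0<Z_N<\infty$. We call \eqref{gas} the $N$-particle gas of $\mu$. We write
$X=\sum_j\delta_{x_j}$ and $X(f)=\sum_jf(x_j)$. The mean density is the measure
$\rho=\EE X$, and $E_\bt[J]$ is the probability that $J$ contains no particle.

Chen and Eriksen \cite{CE} argued that emptying $J$ amounts to inserting a
negative charge in $J$, which the remaining particles then screen. They concluded
that the leading term of $-\ln E_\bt[J]$ depends only on the local density,
whatever the weight, and is proportional to the square of the number
$\cn=\rho(J)$ of excluded particles. From this they predicted the gap probability
for $\mu=e^{-x^\ap/\ap}dx$ on $(0,\infty)$, the $\ap$-ensemble, with a transition
at $\ap=1/2$. Their argument assumes the continuum approximation.

The rigorous results known to us concern particular classes of weights. For the
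bulk, soft edge and hard edge limits of the classical ensembles, large gap
asymptotics for all $\bt$ are in \cite{VV,RRV,RRZ}; see also \cite{LG}. For
$\bt=2$, Riemann--Hilbert analysis covers multi-critical edges \cite{CIK} and the
Freud ensemble \cite{CKM}, which is the even version of the $\ap$-ensemble.
Several of these papers go beyond the leading term. Gaps that exclude a positive
fraction of all particles are governed by the large deviation principle
\cite{BG,WZ}. Concentration of linear statistics on small scales is known for
arbitrary weights when $\bt=2$ \cite{BD}, and for all $\bt$ with one-cut analytic
potentials \cite{BMP}.

Our starting point is an inequality in which the weight does not appear. Recall
that a smooth compactly supported charge $\nu$ of total mass zero has energy
\[
I(\nu)=-\iint\ln|x-y|\,\nu(dx)\nu(dy)=\iint_{s<t}\frac{\nu(s,t]^2}{(t-s)^2}\,ds\,dt .
\]

\begin{theorem}\label{T1}
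Let $\bt$, $N$ and $\mu$ be arbitrary. Let $A$ be an event of positive probability
and $\rho_A=\EE[X\,|\,A]$. Then
\begin{equation}\label{main}
-\ln\PP(A)\ \ge\ \frac\bt2\iint_{s<t}
\frac{\big(|\rho_A(s,t]-\rho(s,t]|-2\big)_+^2}{(t-s)^2}\,ds\,dt .
\end{equation}
\end{theorem}

For example, let $J$ be a bounded interval and $J'$ its middle third. Keeping only
$s$ in the left third and $t$ in the right third gives, for every gas,
\[
E_\bt[J]\le(3/4)^{\frac\bt2(\rho(J')-2)_+^2}.
\]

To state the sharp form, let $J$ be a finite union of open intervals whose
complement $\Sigma=\RR\setminus J$ is unbounded and has no isolated points. Let
$G_J$ be the Green function of $\CC\setminus\Sigma$, with singularity
$-\ln|x-y|$, and put
\[
\cg_J(\rho)=\iint_{J\times J}G_J(x,y)\,\rho(dx)\rho(dy).
\]
An affine image of a gas is again a gas. We may therefore measure lengths in units
of the gap and keep $J$ fixed: $J=(-1,1)$ in the bulk, and $J=(-\infty,1)$ at a
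left edge.

\begin{theorem}\label{T2}
Fix $\bt$ and $J$. Consider any sequence of gases, with weights $\mu_n$, mean
densities $\rho_n$ and gap probabilities $E_{\bt,n}[J]$. Suppose that
$M_n\to\infty$ and $\rho_n/M_n\to\rho$ vaguely.

{\rm(i)} With no further assumption,
$\displaystyle\liminf_{n\to\infty}\frac{-\ln E_{\bt,n}[J]}{M_n^2}\ge\frac\bt2\,\cg_J(\rho)$.

{\rm(ii)} Suppose also that $\rho$ has a density in $L^p_{\rm loc}$,
$1<p<\infty$, which is positive almost everywhere on $\Sigma$, and that
$\rho_n(J\setminus[-R_0,R_0])\to0$ for some $R_0$. Assume one of the following.
\begin{itemize}
\item[\rm(a)] The $\rho_n$ have densities, and $\rho_n/M_n\to\rho$ in $L^p_{\rm loc}$.
\item[\rm(b)] $\mu_n=e^{-u_n}dx$ on a fixed closed interval $K\supset\Sigma$, and
$\mu_n=0$ off $K$. The functions $u_n/M_n$, after subtraction of suitable linear
functions, are equicontinuous on compact subsets of $K$.
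\end{itemize}
Then
\begin{equation}\label{law}
\lim_{n\to\infty}\frac{-\ln E_{\bt,n}[J]}{M_n^2}=\frac\bt2\,\cg_J(\rho).
\end{equation}
\end{theorem}

In case (a) all the hypotheses concern the mean density, and none the weight. No
relation between $M_n$ and the total number of particles is required. Some
hypothesis is needed in (ii), because the $N$-particle gas of a weight with $N$
atoms cannot move at all.

For power laws, Appendix A evaluates \eqref{law} as
\begin{equation}\label{power}
-\ln E_\bt[J]\sim
\begin{cases}
\dfrac{\bt\gamma}{4}\,B(\gamma,\tfrac12)^2\,\cn^2,&
\rho\propto x_+^{\gamma-1},\ J=(-\infty,1),\\[2ex]
\dfrac{\bt\gamma}{16}\,B(\tfrac\gamma2,\tfrac12)^2\,\cn^2,&
\rho\propto|x|^{\gamma-1},\ J=(-1,1),
\end{cases}
\end{equation}
where $\gamma>0$ and $B$ is the Beta function. So the factor in front of $\cn^2$
depends on the shape of the density. The second line with $\gamma=1$ is Dyson's
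$\bt\pi^2\cn^2/16$. The first with $\gamma=3/2$ and $\cn=2s^{3/2}/(3\pi)$ is the
Tracy--Widom tail $\bt s^3/24$. For a sequence satisfying the hypotheses with
$\gamma=5/2$, it is the $s^5$ law predicted in \cite{CE}.

For the $\ap$-ensemble we verify the hypotheses. Define $b$ by
$b^\ap B(\ap+\frac12,\frac12)=\pi\bt N$, and put
\[
D_N(a)=
\begin{cases}
\lambda_N\,a,\qquad\lambda_N=\dfrac{2\bt\ap^2N^2}{(2\ap-1)^2\,b},&\ap>1/2,\\[2ex]
\dfrac{a}{2\pi^2\bt}\,\ln^2\dfrac{N^2}{a},&\ap=1/2,\\[2ex]
\dfrac{B(\frac12,\frac12-\ap)^2}{4\pi^2\ap\bt}\;a^{2\ap},&\ap<1/2 .
\end{cases}
\]

\begin{theorem}\label{T3}
Fix $\ap,\bt>0$. If $N\to\infty$, $a=o(N^{1/\ap})$ and $D_N(a)\to\infty$, then in
the $\ap$-ensemble
\[
-\ln E_\bt(0,a)\sim D_N(a).
\]
For $\ap<1/2$ this also holds when $N\to\infty$ first and then $a\to\infty$.
\end{theorem}

This proves the transition predicted in \cite{CE}, for every $\bt$ and with the
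constants. It also shows that the factor $\bt/2$ in \eqref{main} cannot be increased.

The plan is as follows. Section II proves Theorem \ref{T1} by exchanging
particles between two gases. Section III proves Theorem \ref{T2}, and Section IV
treats the $\ap$-ensemble. Section V contains closing remarks, and two
computations are placed in the appendices. The letters $c,C$ denote positive
constants whose values may change.

\section*{II\quad Energy of the displaced charge}

We compare two gases through the difference of their counting functions.
Exchanging configurations along the level sets of a height function is in the
spirit of Sheffield's cluster swapping \cite{Sh}. Controlling entropy by a
sequential monotone coupling is the method used in \cite{GRST} for the discrete
Pr\'ekopa--Leindler inequality of \cite{KL}. For the logarithmic interaction the
energy gained in the exchange can be computed exactly.

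\begin{lemma}\label{L1}
Let $\mu$ have finite support $z_1<z_2<\cdots$, and let $X$ be its $N$-particle gas.

{\rm(i)} The $N$-particle gas $Y$ of $e^f\mu$ can be coupled with $X$ so that,
with $d=d(s,t)=Y(s,t]-X(s,t]$,
\begin{equation}\label{mono}
\bt\,\EE\iint_{s<t}\frac{d^2-|d|}{(t-s)^2}\,ds\,dt\ \le\ \EE\,[Y(f)-X(f)].
\end{equation}

{\rm(ii)} If $\mu$ has more than $N$ atoms, its $(N+1)$-particle gas $Y$ can be
coupled with $X$ so that $Y(-\infty,s]-X(-\infty,s]\in\{0,1\}$ for all $s$.
\end{lemma}

\begin{proof}
We treat both parts together, with $f=0$ in (ii).

\emph{The coupling.} Let $\eta_i,\zeta_i\in\{0,1\}$ be the occupation numbers of
$z_i$ in $X$ and $Y$. Generate them from left to right. Let $p_i$ be the
conditional probability of $\eta_i=1$ given the earlier $\eta$'s, and $q_i$ that
of $\zeta_i=1$ given the earlier $\zeta$'s. With independent uniform variables
$\omega_i\in[0,1]$, set $\eta_i=1_{\omega_i<p_i}$ and $\zeta_i=1_{\omega_i<q_i}$.
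Let $\mathcal F_i$ be generated by $(\eta_j,\zeta_j)_{j\le i}$.

Put $\ep_i=\zeta_i-\eta_i$ and $h(s)=\sum_{z_i\le s}\ep_i$. For $l\in\mathbb Z$,
let $D_l$ be the set of indices at which $h$ jumps between $l$ and $l+1$, in
either direction. These sets partition $\{i:\ep_i\neq0\}$. Form $X^l,Y^l$ by
interchanging $\eta_i$ and $\zeta_i$ for $i\in D_l$. In (i) we allow every $l$,
and in (ii) every $l\ne0$. For these $l$ we have $\sum_{D_l}\ep_i=0$, so the
interchange preserves both particle numbers.

\emph{The entropy does not decrease.} Condition on $\mathcal F_{i-1}$. If
$p_i\le q_i$, then $\ep_i\in\{0,1\}$. The new pair $(\eta^l_i,\zeta^l_i)$ is then
$(\zeta_i,\eta_i)$ if $h(z_i-)=l$, and $(\eta_i,\zeta_i)$ otherwise. If $p_i>q_i$,
the same holds with $l+1$ in place of $l$. In all cases the past decides whether
the pair is interchanged. The Shannon entropies therefore satisfy
\begin{align*}
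\Ent X^l+\Ent Y^l
&\ge\sum_i\big[\Ent(\eta_i^l|\mathcal F_{i-1})+\Ent(\zeta_i^l|\mathcal F_{i-1})\big]\\
&=\sum_i\big[\Ent(\eta_i|\mathcal F_{i-1})+\Ent(\zeta_i|\mathcal F_{i-1})\big]
=\Ent X+\Ent Y .
\end{align*}
The first step is the chain rule, together with the fact that the earlier new
variables are $\mathcal F_{i-1}$-measurable. The last step holds because $p_i$
depends only on the earlier $\eta$'s, and $q_i$ only on the earlier $\zeta$'s.

\emph{The energy.} We have
$2(\eta_i\eta_j+\zeta_i\zeta_j)=(\eta_i+\zeta_i)(\eta_j+\zeta_j)+\ep_i\ep_j$, and
the interchange reverses $\ep_i$ on $D_l$. Hence
\[
g_l:=\ln\frac{\Delta(X^l)\Delta(Y^l)}{\Delta(X)\Delta(Y)}
=-\sum_{i\in D_l}\sum_{j\notin D_l}\ep_i\ep_j\ln|z_i-z_j| .
\]
For $x<y$ and $R\to\infty$,
\[
\int_{-R}^x\int_y^R\frac{dt\,ds}{(t-s)^2}=-\ln(y-x)+\ln\frac R2+o(1).
\]
The constant cancels in the double sum, since $\sum_{D_l}\ep_i=0$. The charge of
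$D_l$ in $(s,t]$ is $d_l=1_{h(t)>l}-1_{h(s)>l}$, and so
\begin{equation}\label{gain}
g_l=\iint_{s<t}\frac{d_l\,(d-d_l)}{(t-s)^2}\,ds\,dt
=\iint_{s<t}\frac{|d_l|\,(|d|-1)}{(t-s)^2}\,ds\,dt\ \ge0 .
\end{equation}

\emph{Comparison.} By the Gibbs variational principle, $X$ maximizes
\[
\Ent X+\EE\Big[\bt\ln\Delta(X)+\sum_{x\in X}\ln\mu\{x\}\Big]
\]
among random sets of its size. Likewise $Y$ maximizes the same functional plus
$\EE Y(f)$. Use $X^l$ and $Y^l$ as competitors and add the two inequalities. The
terms containing $\mu$ cancel, and we obtain
\begin{equation}\label{level}
\bt\,\EE g_l\le\EE\sum_{i\in D_l}\ep_if(z_i).
\end{equation}
In (i), sum over $l$ and use $\sum_l|d_l|=|d|$. In (ii), \eqref{level} forces
$g_l=0$ for $l\ne0$. But $h$ takes the values $0$ and $1$, so by \eqref{gain} a
non-empty $D_l$ with $l\ne0$ would give $g_l>0$. Hence $h\in\{0,1\}$.
\end{proof}

The gas of a general weight is a weak limit of gases of finitely supported
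weights. Indeed, we may first restrict $\mu$ to $[-R,R]$, by dominated
convergence, and then approximate it weakly on that interval, where $\Delta^\bt$
is continuous. Part (ii) thus shows that for every weight the $j$-th smallest
particle decreases stochastically as $N$ increases.

\begin{lemma}\label{L2}
Let $k(s,t)$ be a real function on $\{s<t\}$ for which
\[
\kappa_1=\iint|k|\,ds\,dt,\qquad\kappa_2=\iint k^2\,(t-s)^2\,ds\,dt
\]
are finite. Let $f(x)=\iint_{s<x\le t}k(s,t)\,ds\,dt$. Then, for every gas,
\begin{equation}\label{laplace}
\ln\EE\,e^{X(f)-\rho(f)}\le2\kappa_1+\frac{\kappa_2}{2\bt}.
\end{equation}
\end{lemma}

\begin{proof}
Since $f$ is bounded and continuous, we may assume that $\mu$ has finite support.
Apply \eqref{mono} to $\lambda f$, with $0<\lambda\le1$. Put
\[
r(\lambda)=\EE[Y(f)-X(f)]=\iint k\;\EE d\;ds\,dt,\qquad v=(|\EE d|-1)_+ .
\]
For integers, $d^2-|d|\ge(|d|-1)_+^2$. So \eqref{mono} and Jensen's inequality give
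$\bt\iint v^2/(t-s)^2\le\lambda r$. By the Cauchy--Schwarz inequality,
\[
r\le\kappa_1+\iint|k|v\le\kappa_1+\sqrt{\kappa_2\lambda r/\bt}
\le\kappa_1+\frac r2+\frac{\lambda\kappa_2}{2\bt}.
\]
Thus $r(\lambda)\le2\kappa_1+\lambda\kappa_2/\bt$. The left side of
\eqref{laplace} equals $\int_0^1r(\lambda)\,d\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By Jensen's inequality, $\EE e^{X(f)}\ge\PP(A)\,e^{\rho_A(f)}$. With
$\delta=\rho_A(s,t]-\rho(s,t]$, Lemma \ref{L2} gives
\[
-\ln\PP(A)\ge\iint_{s<t}\Big[k\delta-2|k|-\frac{k^2(t-s)^2}{2\bt}\Big]ds\,dt .
\]
Take $k=\bt\,{\rm sgn}(\delta)\,(|\delta|-2)_+/(t-s)^2$ on a compact subset of
$\{s<t\}$ and $k=0$ elsewhere, and let the subset increase to $\{s<t\}$.
\end{proof}

\begin{corollary}\label{C1}
Let $f$ be Lipschitz, with $|f'(x)|\le L/(1+x^2)$ and $f(-\infty)=f(+\infty)$.
Then, for every gas and every $r>0$,
\[
\PP\big(|X(f)-\rho(f)|\ge\pi L+r\big)\le2e^{-\bt r^2/(2L^2)} .
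\]
\end{corollary}

\begin{proof}
We may assume $f(\pm\infty)=0$ and $f\not\equiv0$. The positive and negative parts
$f'_\pm$ of $f'$ have the same integral $T\le\pi L/2$. The kernel
\[
k(s,t)=\frac{f'_+(s)f'_-(t)-f'_-(s)f'_+(t)}{T}
\]
represents $f$, and $\kappa_1\le T$. Since $(t-s)^2\le(1+s^2)(1+t^2)$, we also
have $\kappa_2\le L^2$. Apply \eqref{laplace} to $\pm\bt rf/L^2$ and use Markov's
inequality.
\end{proof}

\section*{III\quad Screening theory}

We now prove Theorem \ref{T2}. We write $M=M_n$ and $E_n=E_{\bt,n}[J]$.

\medskip\noindent{\bf Proof of part (i).}
Pass to a subsequence along which $-2\ln E_n/(\bt M^2)$ has a finite limit
$\Lambda$. If there is none, there is nothing to prove. Let $A$ be the event that
$J$ is empty. Let $h_n$ be the distribution function of $(\rho_{n,A}-\rho_n)/M$,
shifted to have mean zero on $[0,1]$. By Theorem \ref{T1},
\[
\iint_{s<t}\frac{(|h_n(t)-h_n(s)|-2/M)_+^2}{(t-s)^2}\,ds\,dt\le\Lambda+o(1).
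\]
So $h_n$ is bounded in $L^2_{\rm loc}$ and has a weak limit point $h$. Lower
semicontinuity on compact subsets of $\{s<t\}$ gives
\[
\frac12\int|\xi|\,|\hat h(\xi)|^2d\xi
=\iint_{s<t}\frac{(h(t)-h(s))^2}{(t-s)^2}\,ds\,dt\le\Lambda .
\]
Let $\varphi\in C_c^\infty(\CC\setminus\Sigma)$ be real, and let $\varphi_0$ be its
restriction to $\RR$. Since $\rho_{n,A}(J)=0$, we have
$\rho(\varphi_0)=\int h\varphi_0'\,dx$. Dirichlet's principle in the two
half-planes gives $\int|\xi||\hat\varphi_0|^2d\xi\le\pi\int_\CC|\nabla\varphi|^2$.
By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\rho(\varphi_0)^2\le\Lambda\cdot\frac1{2\pi}\int_\CC|\nabla\varphi|^2 .
\]
The least constant for which this holds for all $\varphi$ is the Green energy
$\cg_J(\rho)$. Hence $\Lambda\ge\cg_J(\rho)$.\qed

\medskip\noindent{\bf Proof of part (ii).}
We first show that the effective potential is nearly constant. We then
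redistribute the particles of a large window according to the screened density.

\medskip\noindent\emph{Step 1: preparation.}
By Corollary \ref{C1}, $X/M\to\rho$ vaguely in probability, and $X[-R,R]/M$ has
bounded moments of all orders for each $R$.

Enlarge $R_0$ so that $J\setminus[-R_0,R_0]$ is empty or a half-line. With
probability $1-o(1)$ this set contains no particle. Conditioning on that event
restricts the weight and multiplies $E_n$ by $1+o(1)$. Up to a factor $1+o(1)$, it
removes from $\rho_n$ a part whose mass on compact sets is $o(M)$, by the moment
bound. In case (a) the removed part is dominated by $\rho_n$, so it is also $o(M)$
in $L^p_{\rm loc}$. The hypotheses are thus preserved, with a smaller $K$ in case
(b). We may therefore assume $\mu_n(J\setminus[-R_0,R_0])=0$.

The measures $\rho_n$ and $\mu_n$ are equivalent. So in both cases
$\mu_n=e^{-u_n}dx$, where $u_n=+\infty$ is allowed.

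Fix $R>R_0$ so large that $W=[-R,R]$ contains $\partial J$ in its interior. Choose
a smooth $0\le\chi\le1$ that vanishes on $[-3R,3R]$ and equals $1$ off
$[-4R,4R]$. For $x\in W$ put
\[
\Gamma(x)=\sum_j\chi(x_j)\ln\Big|1-\frac x{x_j}\Big|,\qquad
U(x)=\int(1-\chi(y))\ln|x-y|\,\rho(dy),
\]
and define the effective potential
\[
V_n=\frac{u_n-\bt\,\EE\Gamma}{M}-\bt U .
\]
The function $U$ is continuous, because $\rho\in L^p_{\rm loc}$. We have
$\Gamma(0)=0$, and Corollary \ref{C1} applies to
$\Gamma'(x)=\sum_j\chi(x_j)/(x-x_j)$ uniformly in $x\in W$. Therefore
\begin{equation}\label{far}
\sup_W|\Gamma-\EE\Gamma|\ \text{ has bounded moments of all orders.}
\end{equation}
This holds however many particles lie far from the gap.

\medskip\noindent\emph{Step 2: particles sit at the minima of $V_n$.}
Let $\xi$ have law $\rho_n|_W/\rho_n(W)$. Let $\xi'$ be an independent point of
$W$ whose density is bounded in $L^p$, uniformly in $n$. We claim that
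\begin{equation}\label{EL}
\EE\,\big(V_n(\xi)-V_n(\xi')\big)_+\longrightarrow0 .
\end{equation}
Realize $\xi$ as the labelled particle $x_1$ of \eqref{gas}, conditioned to lie in
$W$, and take $\xi'$ independent of the whole gas. The conditioning multiplies the
law of $X$ by $X(W)/\rho_n(W)$, which has bounded moments. Given the other
particles, $x_1$ has a density $q\propto e^{-MV_n+M\theta}$ on $W$, where
\[
\theta(x)=\frac\bt M\sum_{j\ge2}(1-\chi(x_j))\ln|x-x_j|-\bt U(x)
+\frac\bt M(\Gamma-\EE\Gamma)(x).
\]
Consequently
\begin{equation}\label{four}
V_n(\xi)-V_n(\xi')\le\frac{\ln^+q(\xi')+\ln^+(1/q(\xi))}M+\sup_W\theta_++|\theta(\xi')| .
\end{equation}
Let $p'$ be the exponent conjugate to $p$. Since $\int q=1$, both
$\|\ln^+q\|_{L^{p'}(W)}$ and $\int_Wq\ln^+(1/q)$ are bounded by constants. The
first term on the right of \eqref{four} thus has mean $O(1/M)$.

Define $\theta_\ep\ge\theta$ by replacing $\ln|x-x_j|$ with
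$\ln\max(|x-x_j|,\ep)$. By Step 1,
\[
\lim_{\ep\to0}\limsup_{n\to\infty}\EE\sup_W|\theta_\ep|=0 .
\]
Moreover $\|\theta_\ep-\theta\|_{L^{p'}(W)}\le C\ep^{1/p'}X[-4R,4R]/M$. Hence
$\EE\sup_W\theta_+\to0$ and $\EE\|\theta\|_{L^{p'}(W)}\to0$. H\"older's inequality
now gives \eqref{EL}.

\medskip\noindent\emph{Step 3: trial densities.}
Let $\nu\ge0$ be a function in $L^p(\Sigma\cap W)$ with integral $\rho(W)$. In case
(a), assume for the moment that $\nu=g\rho$ with $g$ bounded. We construct
probability densities $\nu_n$ on $\Sigma\cap W$ such that $\nu_n\to\nu/\rho(W)$ in
$L^p$ and
\begin{equation}\label{trial}
\int V_n\nu_n\,dx\le\EE V_n(\xi)+o(1).
\end{equation}

In case (a), give $\xi'$ the same law as $\xi$. By symmetry, \eqref{EL} yields
$\EE|V_n(\xi)-\EE V_n(\xi)|\to0$. So $\nu_n=g\rho_n/\int g\rho_n$ satisfies
\eqref{trial}.

In case (b), let $\xi'$ be uniform on $K\cap W$. Choose $\ep_n\to0$ with
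$\PP(V_n(\xi)>V_n(\xi')+\ep_n)<\ep_n^2$, and let $c_n$ be an $\ep_n$-quantile of
$V_n(\xi')$. By independence,
\[
\PP(V_n(\xi')<c_n)\le\ep_n,\qquad\PP(V_n(\xi)>c_n+\ep_n)\le\ep_n .
\]
For large $n$, any fixed subinterval of $K\cap W$ therefore contains a point where
$V_n\ge c_n$. Since $\rho>0$ on $\Sigma$ and $V_n$ is continuous, any fixed
subinterval of $\Sigma\cap W$ contains a point where $|V_n-c_n|\le\ep_n$.

Now $V_n-c_n$ is a bounded equicontinuous sequence plus a function $\psi_n$ that
differs from $-\bt\EE\Gamma/M$ by a linear function. The second derivative
\[
\psi_n''(x)=\frac\bt M\,\EE\sum_j\frac{\chi(x_j)}{(x-x_j)^2}
\]
varies by at most a factor $4$ on $W$. As $\psi_n$ is bounded at three separated
points, $\psi_n''$ is bounded on $W$, and then so is $\psi_n'$. Thus $V_n$ is
equicontinuous on $K\cap W$. It follows that $V_n-c_n\to0$ uniformly on
$\Sigma\cap W$, and that $V_n\ge c_n-o(1)$ on $K\cap W$. So $\nu_n=\nu/\rho(W)$
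satisfies \eqref{trial}.

\medskip\noindent\emph{Step 4: the change in free energy.}
Condition on the configuration $X^e$ outside $W$, and let $m=X(W)$. The particles
in $W$, taken in random order, form a vector $x$ with density $e^{\ch(x)}/Z$ on
$W^m$. Here
\begin{align*}
\ch(x)&=\bt\ch_0(x)-M\sum_iV_n(x_i)+\bt\sum_i(\Gamma-\EE\Gamma)(x_i),\\
\ch_0(x)&=\sum_{i<j}\ln|x_i-x_j|+\sum_i\sum_{y\in X^e}(1-\chi(y))\ln|x_i-y|
-M\sum_iU(x_i).
\end{align*}
The conditional probability of the gap is $Z'/Z$, where $Z'$ is the integral of
$e^\ch$ over $(\Sigma\cap W)^m$. Let $x'$ consist of $m$ independent samples from
$\nu_n$. Jensen's inequality gives
\[
\ln Z'\ge\EE[\ch(x')|X^e]-m\int\nu_n\ln\nu_n,\qquad
\ln Z\le\EE[\ch(x)|X^e]+m\ln(2R),
\]
and also $\ln E_n\ge\EE\ln(Z'/Z)$. The integral $\int\nu_n\ln\nu_n$ is bounded.
Using \eqref{far} and \eqref{trial}, we find
\[
\ln E_n\ge\bt\,\EE[\ch_0(x')-\ch_0(x)]-o(M^2).
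\]

Write $\rho_W=\rho|_W$ and $\langle\nu,\tau\rangle=\iint\ln|x-y|\,\nu(dx)\tau(dy)$.
The potentials of $\nu_n$ converge locally uniformly. So by Step 1,
\[
M^{-2}\,\EE\ch_0(x')\to\tfrac12\langle\nu,\nu\rangle-\langle\nu,\rho_W\rangle ,
\]
the contribution of $X^e$ cancelling against the exterior part of $U$. In
$\ch_0(x)$, bound each $\ln r$ above by $\ln\max(r,\ep)$, let $n\to\infty$, and
then let $\ep\to0$. This gives
\[
\limsup M^{-2}\,\EE\ch_0(x)\le-\tfrac12\langle\rho_W,\rho_W\rangle .
\]
Therefore
\begin{equation}\label{upper}
\limsup_{n\to\infty}\frac{-\ln E_n}{M^2}\le\frac\bt2\,I(\nu-\rho_W).
\end{equation}
The energy is continuous on $L^p(W)$, and $\rho>0$ almost everywhere on $\Sigma$.
So the restriction $\nu=g\rho$ in case (a) can now be dropped.

\medskip\noindent\emph{Step 5: the screening charge.}
Let $\tau$ be the balayage of $\rho|_J$ onto $\Sigma\cap W$. It is a positive
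measure of the same mass, and $I(\tau-\rho|_J)$ is the Green energy of $\rho|_J$ in
the complement of $\Sigma\cap W$ \cite[Sections II.4, II.5]{ST}. Contracting each
interval of $\Sigma\cap W$ slightly and mollifying, we approximate $\tau$ in energy
by bounded densities $\tau'$ on $\Sigma\cap W$. Take
$\nu=\rho|_{\Sigma\cap W}+\tau'$ in \eqref{upper}. Finally let $R\to\infty$. The
Green functions decrease to $G_J$, so the left side of \eqref{upper} is at most
$\frac\bt2\cg_J(\rho)$. With part (i), this proves \eqref{law}.\qed

\section*{IV\quad Solution for the $\ap-$ensemble}

Let $u(x)=x^\ap/\ap$, and let $\rho_N$ be the mean density for $N$ particles. On
the global scale $b\asymp N^{1/\ap}$, the empirical measure converges to the
equilibrium measure \cite[Section 5.5]{HP}. With total mass $N$ this is
\begin{equation}\label{sigma}
\sig(x)=\frac{\ap N}{\pi b^\ap}\int_x^b\frac{r^{\ap-1}\,dr}{\sqrt{x(r-x)}},
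\qquad0<x<b,
\end{equation}
the image of the Ullman density \cite[Section IV.5]{ST} under squaring. We need
$\rho_N$ on the much smaller scale $a$. Put
\[
S(t)=\int\frac{t}{x+t}\,\rho_N(dx),\qquad H(t)=\int\frac{x^\ap}{x+t}\,\rho_N(dx).
\]
Integration by parts in \eqref{gas} against the vector fields $x$ and $x/(x+t)$
gives, with $e_j=t/(x_j+t)$,
\begin{gather}
\int x^\ap\rho_N(dx)=N+\tfrac\bt2N(N-1),\label{virial}\\
\EE\Big[\tfrac\bt2\Big(\sum e_j\Big)^2+\big(1-\tfrac\bt2\big)\sum e_j^2\Big]=tH(t).\notag
\end{gather}
We have $0\le e_j^2\le e_j$. By Corollary \ref{C1}, after rescaling by $t$, the
variance of $\sum e_j$ is bounded by a constant depending only on $\bt$. Hence,
uniformly in $N$ and $t$,
\begin{equation}\label{loop}
S(t)=\sqrt{2tH(t)/\bt}+O(1).
\end{equation}
Since $H$ is decreasing, $tH(t)\ge1$ implies
\begin{equation}\label{count}
\rho_N(0,r)\le2S(r)\le C\sqrt{rH(t)}\qquad(r\ge t).
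\end{equation}

\medskip\noindent{\bf The case $\ap\ge1/2$.}
We claim that
\begin{equation}\label{HD}
tH(t)\sim D_N(t)\qquad\text{whenever }t=o(b)\text{ and }D_N(t)\to\infty .
\end{equation}
The critical case $\ap=1/2$ is treated in Appendix B. Let $\ap>1/2$. On the scale
$t\asymp b$, \eqref{loop} becomes in the limit
\[
\frac{\bt t}2\Big(\int\frac{\sig(x)\,dx}{x+t}\Big)^2=\int\frac{x^\ap\sig(x)\,dx}{x+t},
\]
the particles far above $b$ being controlled by \eqref{virial}. By \eqref{sigma},
$\sig(x)\sim2\ap N/(\pi(2\ap-1)\sqrt{bx})$ as $x\to0$. Letting $t\to0$ gives
$\int x^{\ap-1}\sig\,dx=\lambda_N\asymp b^{2\ap-1}$.

Now let $t$ be as in \eqref{HD}, and fix $0<\delta<1$. The particles above
$\delta b$ contribute $(1+o(1))\int_{\delta b}^bx^{\ap-1}\sig\,dx$ to $H(t)$. In
particular $tH(t)\to\infty$. Summing \eqref{count} over dyadic intervals, the
particles below $\delta b$ contribute at most
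$C\delta^{\ap-1/2}\sqrt{\lambda_NH(t)}$. Letting $\delta\to0$ proves \eqref{HD}.

Measure lengths in units of $a$, and take $M=\sqrt{D_N(a)}$. By \eqref{loop} and
\eqref{HD}, $S(ta)/M\to\sqrt{2t/\bt}$ for each $t>0$. By the continuity theorem for
Stieltjes transforms, the rescaled mean density divided by $M$ converges vaguely to
\[
\rho(x)=\frac1\pi\sqrt{\frac2{\bt x}},\qquad x>0 .
\]
The rescaled potential is $a^\ap u$, and $a^\ap=o(M)$, so hypothesis (b) holds with
$K=[0,\infty)$ and $J=(-\infty,1)$. By Appendix A, $\frac\bt2\cg_J(\rho)=1$.
Theorem \ref{T2} gives $-\ln E_\bt(0,a)\sim M^2=D_N(a)$.

\medskip\noindent{\bf The case $\ap<1/2$.}
Let $\ell_j(y)=\prod_{i\ne j}(y-x_i)/(x_j-x_i)$. Multiplying $\Delta(x)$ by
$|\ell_j(y)|$ replaces $x_j$ by $y$. Interchanging these two variables gives an
identity of the kind used by Ameur \cite{Am}: for $f,g\ge0$,
\[
\EE\sum_jf(x_j)\int g\,|\ell_j|^\bt d\mu=\mu(f)\,\rho_N(g).
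\]
Take $g=(1+x)^{-2}$ and $f=e^ug$, which is bounded below. Order the particles and
keep only the term of the smallest one, $x_1$. For $t\ge1$ this gives
\[
\EE\int_0^\infty g\,|\ell_1|^\bt e^{-u}dy\le C\,S(t).
\]

The probability density $\omega_t(y)=\sqrt t/(\pi\sqrt y\,(y+t))$ is the harmonic
measure of $\CC\setminus[0,\infty)$ at $-t$. It satisfies
\[
\int\omega_t\ln|\ell_1|=\ln|\ell_1(-t)|\ge\sum_{j\ge2}\ln\Big(1+\frac t{x_j}\Big),
\qquad\int\omega_t\,u=\frac{t^\ap}{\ap\cos\pi\ap},
\]
and $\int\omega_t\ln(g/\omega_t)=O(1+\ln t)$. Jensen's inequality for $\omega_t$
and for $\EE$ yields, uniformly in $N$,
\begin{equation}\label{weak}
\bt\,\EE\sum_{j\ge2}\ln\Big(1+\frac t{x_j}\Big)
\le\frac{t^\ap}{\ap\cos\pi\ap}+\ln S(t)+O(1+\ln t).
\end{equation}
The left side is at least $\bt(S(t)-1)$, so $S(t)=O(t^\ap)$.

Measure lengths in units of $a$, and take $M=a^\ap$. The rescaled mean densities
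divided by $M$ are then vaguely precompact. Let $\rho$ be a limit point, and put
$\rho_*(x)=x^{\ap-1}\tan(\pi\ap)/(\pi\bt)$. By \eqref{weak} with $t=a$,
\begin{equation}\label{sq}
\int_0^\infty\frac{\rho[0,x]\,dx}{x(1+x)}=\int\ln\Big(1+\frac1x\Big)\rho(dx)
\le\frac1{\ap\bt\cos\pi\ap}=\int_0^\infty\frac{\rho_*[0,x]\,dx}{x(1+x)} .
\end{equation}

On the other hand, $\rho_N[0,x]$ increases with $N$, by Lemma \ref{L1}(ii). For
fixed $L$ we eventually have $N\ge\lfloor La^\ap\rfloor$, and for
$\lfloor La^\ap\rfloor$ particles $a$ is the global scale. So $\rho[0,x]$ is at
least the mass that \eqref{sigma}, with $N=L$, gives to $[0,x]$. As $L\to\infty$
that density increases to $\rho_*$, because
$\ap B(\ap+\frac12,\frac12)B(\frac12,\frac12-\ap)=\pi\tan\pi\ap$. Hence
$\rho[0,x]\ge\rho_*[0,x]$ for all $x$, and \eqref{sq} forces $\rho=\rho_*$.

Hypothesis (b) holds, since $u_n/M=u$. Theorem \ref{T2} and Appendix A give
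\[
-\ln E_\bt(0,a)\sim\frac{\tan^2(\pi\ap)\,B(\ap,\frac12)^2}{4\pi^2\ap\bt}\,a^{2\ap}=D_N(a).
\]
Finally, $E_\bt(0,a)$ decreases with $N$, so its limit as $N\to\infty$ exists. As
$N$ may grow arbitrarily fast in the statement just proved, this limit has the same
asymptotics. This completes the proof of Theorem \ref{T3}.\qed

\section*{V\quad Conclusion}

The screening picture has two halves of different scope. The Green energy of the
limiting mean density bounds the cost of a large gap from below for every weight,
because the weight cancels when particles are exchanged between two gases. The
bound is attained when the rest of the gas is free to move, and Theorem
\ref{T2}(ii) gives a condition for this in terms of the mean density alone. Neither
half uses orthogonal polynomials, so the indeterminate case $\ap<1/2$ is covered
by the same theorem as the others.

Only the leading term has been determined. The continuum approach also predicts a
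correction proportional to $(1-\bt/2)\cn$, and we do not know under which
conditions on the mean density that term is correct.

\section*{Appendix A\quad The Green energy integral}

For $J=(-\infty,a)$ and $x,y<a$,
\[
G_J(x,y)=\ln\frac{(\sqrt{a-x}+\sqrt{a-y})^2}{|x-y|}
=\int_{\max(x,y)}^a\frac{dr}{\sqrt{(r-x)(r-y)}} .
\]
The second equality follows by differentiating in $a$. Thus
\[
\cg_J(\rho)=\int_{-\infty}^a\Big(\int_{x<r}\frac{\rho(dx)}{\sqrt{r-x}}\Big)^2dr .
\tag{A.1}
\]
For $\rho=c\,x_+^{\gamma-1}$ the inner integral is
$cB(\gamma,\frac12)r^{\gamma-1/2}$ when $r>0$. With $a=1$ we get
\[
\cg_J(\rho)=\frac{c^2B(\gamma,\frac12)^2}{2\gamma}
=\frac\gamma2\,B(\gamma,\tfrac12)^2\,\rho(J)^2 .
\tag{A.2}
\]
In the bulk,
$G_{(-1,1)}(x,y)+G_{(-1,1)}(x,-y)=G_{(-\infty,1)}(x^2,y^2)$. So the Green energy of
an even density in $(-1,1)$ is half that of its image under squaring. Together with
(A.2), this gives both lines of \eqref{power}.

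\section*{Appendix B\quad Evaluation of the critical density}

We prove \eqref{HD} for $\ap=1/2$. Define
\[
\Theta(t)=\frac1\pi\int_t^\infty\frac{S(r)}{r^{3/2}}\,dr
=\int\frac2{\pi\sqrt x}\arctan\sqrt{\frac xt}\;\rho_N(dx).
\]
The last integrand differs from $\sqrt x/(x+t)$ by at most $C\sqrt t/(x+t)$. Hence
$|H(t)-\Theta(t)|\le CS(t)/\sqrt t$. For $t\ge1$, \eqref{loop} then gives
$\sqrt H=\sqrt\Theta+O(1)$ and
\[
-t\,\frac d{dt}\sqrt{\Theta}=\frac{S(t)}{2\pi\sqrt{t\,\Theta}}
=\frac1{\pi\sqrt{2\bt}}+O(\Theta^{-1/2}).
\tag{B.1}
\]

Since $S\le N$, we have $\Theta(N^2)\le2/\pi$. By \eqref{virial} and Markov's
inequality, $S(N^2)\ge cN$. For large $N$, \eqref{loop} gives
$H(r)\ge H(N^2)\ge c$ for $r\le N^2$, and then $S(r)\ge c\sqrt r$ for
$C\le r\le N^2$. Therefore $\Theta(t)\ge c\,(1+\ln(N^2/t))$ on $[1,N^2]$.
Integrating (B.1), we find
\[
\sqrt{H(t)}=\frac{\ln(N^2/t)}{\pi\sqrt{2\bt}}+O\Big(1+\sqrt{\ln(N^2/t)}\Big),
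\qquad1\le t\le N^2 .
\tag{B.2}
\]
This proves \eqref{HD} for $t\ge1$.

If $t<1$, then $D_N(t)\to\infty$ implies $t\ln^2N\to\infty$. So
$tH(t)\ge tH(1)\to\infty$ and $\ln(1/t)=O(\ln\ln N)$. Summing \eqref{count} over
dyadic intervals gives
\[
0\le H(t)-H(1)\le\int\frac{\sqrt x\;\rho_N(dx)}{(x+t)(x+1)}
\le C\sqrt{H(t)}\,\Big(1+\ln\frac1t\Big)=o(H(t)).
\]
Hence $H(t)\sim H(1)$. Since $\ln(N^2/t)\sim\ln N^2$, \eqref{HD} follows from (B.2).

\end{document}
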